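# Degradation Increments versus Environment Sensors: Sharp Bounds for Replacement in Stochastically Monotone Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Wind turbine components wear at rates set by an environment that is hard to measure. We ask what is lost by not measuring it. The degradation rate is a strictly increasing function of a hidden, finite, stochastically monotone Markov chain, and degradation is read exactly at evenly spaced inspections. For every decision problem with finitely many ordered actions and bounded costs with decreasing differences, we prove that comparing the latest degradation increment with thresholds does at least as well as knowing the exact state one period earlier. The thresholds do not depend on the belief state.

Two average-cost replacement models, in which the environment is drawn afresh for each component, are then analyzed. With an ordering lead time and sufficiently costly downtime, the optimal cost without a sensor lies between the optimal costs with a sensor at the same lead time and at a lead time one period longer. With fixed replacement costs, and inspection costs set aside, inspecting $k\ge2$ times as often without a sensor multiplies the avoidable share of the cost by at most $k/(k-1)$, relative to a sensor policy whose inspection calendar has a random offset. Examples show that neither the one-period delay nor the factor $k/(k-1)$ can be reduced, and that stochastic monotonicity cannot be dropped.

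## 1 Introduction

The wear of a turbine bearing can be measured at an inspection, but the loads and temperatures that produce it are much harder to observe. An operator can pay for instruments that report the environment, or can infer the environment from the wear record. The second choice leads to a partially observable Markov decision process (POMDP) whose state includes a probability vector over the environment states. Two questions follow. How much would a perfect sensor save? Is there a simple policy with a guaranteed cost when the environment has many states?

Ulukus et al. [17] studied replacement when a continuous-time Markov chain sets the degradation rate and is observed at each inspection. Flory, Kharoufeh and Abdul-Malak [7], whose paper is our starting point, made the chain hidden. They studied thresholds in the degradation level and, for two environment states, in the belief. They also gave a four-state example with no threshold in the belief, and they computed policies by discretizing the belief simplex. Their experiments suggest that knowledge of the environment can matter a great deal, but they do not bound its value. Related partially observed maintenance models appear in Makis and Jiang [11] and Byon et al. [6]. Andriotis et al. [1] evaluate the value of monitoring information by solving POMDP models numerically.

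General structural results for POMDP models, such as those of Lovejoy [10], rest on likelihood ratio conditions. Bander and White [4] study delayed observations. For inventory systems with hidden demand regimes, Treharne and Sox [16] and Malladi et al. [12] develop policies and performance bounds. Lehmann [9], Athey and Levin [3], and Quah and Strulovici [14] give conditions under which one signal is better than another for a class of monotone decision problems. Our main result is a comparison of this last kind. To our knowledge, it has not previously been shown that an accumulated rate dominates an exact but delayed observation of the state.

In this paper, we prove such a comparison for every finite, stochastically monotone environment with strictly increasing degradation rates (Theorems 1 and 2). No relation between the inspection period and the speed of the environment is required. The proof follows the degradation path along which a fully informed decision maker would remain indifferent between two actions. The actual path can cross this curve only in the direction of the action that is currently better. Its final position relative to the curve is therefore a sound basis for the decision.

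We then bound the value of a sensor in two replacement models (Theorems 3–5). The bounds are attained by policies that use no belief state. Theorem 4, which trades better information against more inspections, is in the spirit of Bulow and Klemperer [5]. Theorem 6 shows that the delay and the factor $k/(k-1)$ are sharp.

Section 2 sets out the model, and Section 3 proves the comparison. Sections 4 and 5 treat fixed costs and downtime costs, respectively. Section 6 gives the extremal examples, which are analyzed in the Appendix.

## 2 Problem Formulation

Let $\{Z(t)\}$ be a continuous-time Markov chain on $\mathcal S=\{1,\dots,\ell\}$, $\ell\ge2$, with generator $\mathbf Q=[q_{ij}]$. The degradation rates satisfy $0<r_1<\dots<r_\ell$, and the cumulative degradation is
$$X(t)=X(0)+\int_0^t r_{Z(v)}\,dv .$$
The process $Y(t)=(X(t),Z(t))$ takes values in $[0,\infty)\times\mathcal S$, which we order coordinatewise. Write $\mathbb E_y$ for expectation given $Y(0)=y$, and let $P_t\psi(y)=\mathbb E_y\psi(Y(t))$. The indicator of an event $A$ is $\mathbb I(A)$, and all functions are Borel. The following standard condition [8] is in force through Section 5.

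**Assumption 1.** The environment is stochastically monotone:
$$\sum_{j\ge v}q_{ij}\le\sum_{j\ge v}q_{i+1,j}\qquad\text{for all } i<\ell \text{ and } v\ne i+1 .$$

Every birth–death chain satisfies Assumption 1. This includes every two-state chain, such as the bearing model fitted in [7].

**Lemma 1.** *Let $q=1+2\max_i|q_{ii}|$.*

1. *Processes started at $y\le y'$ can be coupled so that $Y(t)\le Y'(t)$ for all $t$ and, with probability at least $e^{-qt}$, neither environment moves by time $t$. In particular, $P_t$ preserves nondecreasing functions.*
2. *On the event that the environment jumps in $(0,t]$, the law of $X(t)-X(0)$ is absolutely continuous.*

*Proof.* By Assumption 1 and the choice of $q$, the rows of $\mathbf I+\mathbf Q/q$ are stochastically increasing. Drive both uniformized chains by the same Poisson clock and the same uniform variables. This proves part 1.

For part 2, condition on the sequence of states visited. The jump times have a density. Because the rates are distinct, the increment is a nonconstant affine function of these times. □

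Inspections take place every $\delta$ time units. Write $Y_n=(X_n,Z_n)=Y(n\delta)$ and $P=P_\delta$. Let $\mathcal F_n$ be generated by the path of $Y$ up to time $n\delta$ and by any independent randomization.

A new component has $X(0)=0$ and fails at $T=\inf\{t\ge0:X(t)\ge\xi\}$, where $\xi>0$. States with $x\ge\xi$ are called *failed*. Let $N=\min\{n:X_n\ge\xi\}$, which is bounded because $r_1>0$. As in [7], the environment is drawn afresh for each new component. Its initial law is stationary in [7], but here it may be arbitrary.

A *sensor policy* is an $(\mathcal F_n)$-stopping time $\tau\le N$, the inspection at which replacement is ordered. A *wear-only policy* is a sensor policy that uses only the readings $X_n\wedge\xi$ and the randomization. The long-run average cost of a policy is its expected cycle cost divided by its expected cycle length. Inspection costs are omitted.

Cycle lengths are bounded. Hence, if $\lambda$ is the infimum of the average cost over a class of policies, then over the same class
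$$\inf\ \mathbb E[\text{cycle cost}-\lambda\cdot\text{cycle length}]=0. \tag{1}$$

## 3 Decisions Based on the Degradation Increment

### 3.1 Structural Results

Call a function $\psi$ *regular* if it is bounded, nondecreasing, Lipschitz in $x$, and satisfies $\psi(x,i+1)-\psi(x,i)\ge\epsilon$ for some $\epsilon>0$ and all $x$ and $i<\ell$. We think of $\psi$ as the gain from taking the higher of two actions at the end of a period. The next lemma constructs the indifference curve for the gain $\psi+s$, where $s$ is a constant.

**Lemma 2.** *For each regular $\psi$ there is a function $\beta(x,s)$, defined for $x\ge0$ and $s\in\mathbb R$, with the following properties.*

1. *The difference $\beta(x,s)-x$ lies in $[r_1\delta,r_\ell\delta]$ and is continuous in $s$. It equals $r_1\delta$ for large $s$ and $r_\ell\delta$ for large $-s$.*
2. *If $s'\ge s$, then $\beta(x',s')-\beta(x,s)\le(x'-x)^+$ for all $x,x'$.*
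3. *For every $x$, $i$ and $s$,*
$$\mathbb E_{x,i}\big[(\psi(Y_1)+s)\,\mathbb I(X_1>\beta(x,s))\big]\ \ge\ 0\ \ge\ \mathbb E_{x,i}\big[(\psi(Y_1)+s)\,\mathbb I(X_1<\beta(x,s))\big].$$

*Proof.* Let $\Lambda$ be the Lipschitz constant of $\psi$, and put $\psi_t=P_{\delta-t}\psi$ for $0\le t\le\delta$. This function is continuous in $(t,x)$ and $\Lambda$-Lipschitz in $x$. By Lemma 1, it is nondecreasing in $(x,i)$, and $\psi_t(x,i+1)-\psi_t(x,i)\ge\epsilon e^{-q\delta}$.

Consider the strictly increasing, piecewise linear function on $[r_1,r_\ell]$ that takes the value $\psi_t(x,i)+s$ at $r_i$. Let $\rho(t,x,s)$ be its zero. Set $\rho=r_1$ if the function is everywhere positive and $\rho=r_\ell$ if it is everywhere negative. Then $\rho$ is continuous, it is nonincreasing in $x$ and in $s$, and
$$\big(r_i-\rho(t,x,s)\big)\big(\psi_t(x,i)+s\big)\ge0,\qquad i\in\mathcal S. \tag{2}$$
By Peano's theorem, the equation
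$$\dot b(t)=\rho(t,b(t),s),\qquad b(0)=x, \tag{3}$$
has a solution on $[0,\delta]$. Define $\beta(x,s)=b(\delta)$.

Let $b'$ solve (3) with data $(x',s')$, where $s'\ge s$. Whenever $b'>b$ we have $\dot b'\le\dot b$, so $(b'-b)^+$ is nonincreasing. This proves part 2 and the uniqueness of solutions. Solutions are uniformly Lipschitz, so uniqueness and the Arzelà–Ascoli theorem give continuity in $s$. The rest of part 1 follows from the definition of $\rho$ and the boundedness of $\psi$.

For part 3, let $M_t=\psi_t(Y(t))+s$, which is a bounded martingale. Let $D_t=X(t)-b(t)$ and, for $\eta>0$, let $A_t=\min\{1,D_t^+/\eta\}$. The process $A$ is adapted and Lipschitz, with $A_0=0$. For almost every $t$,
$$\dot A_t=\eta^{-1}\,\mathbb I(0<D_t<\eta)\,\big(r_{Z(t)}-\dot b(t)\big).$$
When $0<D_t<\eta$, the value $M_t$ is within $\Lambda\eta$ of $\psi_t(b(t),Z(t))+s$. Fubini's theorem, the martingale property and (2) therefore give
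$$\mathbb E_{x,i}[M_\delta A_\delta]=\int_0^\delta\mathbb E_{x,i}[M_t\dot A_t]\,dt\ \ge\ -\Lambda(r_\ell-r_1)\int_0^\delta\mathbb P_{x,i}(0<D_t<\eta)\,dt .$$
As $\eta\downarrow0$, the right side tends to zero and $A_\delta\to\mathbb I(D_\delta>0)$. This proves the first inequality. Replacing $D_t^+$ by $(-D_t)^+$ reverses the sign in $\dot A_t$ and proves the second. □

The same curve serves every initial environment state. This is why the rules below need no belief state.

### 3.2 A Single Decision

A cost $C(a,y)$, $a\in\{0,\dots,m\}$, has *decreasing differences* if each function $C(a-1,\cdot)-C(a,\cdot)$ is nondecreasing. That is, worse states favor higher actions.

**Definition 1.** Let $u_1\le\dots\le u_m$ be functions of the previous reading $x$. Given the increment $U=X_1-x$, put
$$A^-=\#\{j:u_j(x)<U\},\qquad A^+=\#\{j:u_j(x)\le U\}.$$
The *increment rule* chooses $A=A^-$ unless $U=r_i\delta$ for some $i$. In that case it chooses the smallest minimizer of $C(a,(X_1,i))$ over $A^-\le a\le A^+$.

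The second clause only breaks ties. By Lemma 1, a tie or an increment equal to some $r_i\delta$ occurs, apart from null events, only when the environment has not moved. Consequently,
$$C(A,Y_1)=\min_{A^-\le a\le A^+}C(a,Y_1)\qquad\text{w.p. }1. \tag{4}$$

**Theorem 1.** *Under Assumption 1, let $C$ be bounded with decreasing differences. There are nonincreasing, 1-Lipschitz functions $u_1\le\dots\le u_m$, with values in $[r_1\delta,r_\ell\delta]$, whose increment rule satisfies*
$$\mathbb E_y\,C(A,Y_1)\ \le\ \min_a\ \mathbb E_y\,C(a,Y_1)\qquad\text{for every state } y. \tag{5}$$

*Proof.* Put $\psi^j=C(j-1,\cdot)-C(j,\cdot)$. Suppose first that each $\psi^j$ is regular, and let $\beta_j$ be given by Lemma 2.

*Step 1: ordering the thresholds.* The numbers $\beta_j(x,0)$ need not increase with $j$. We order them by a device similar to Myerson's ironing [13]. Fix $x$, let $\bar r=(r_1+r_\ell)/2$, and set $\nu_0=\nu_m=0$. Maximize
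$$\sum_{j=1}^m\int_0^{\nu_j-\nu_{j-1}}\big(\beta_j(x,s)-x-\bar r\delta\big)\,ds$$
over $\nu_1,\dots,\nu_{m-1}\ge0$. By part 1 of Lemma 2, each summand is bounded above and tends to $-\infty$ as $|\nu_j-\nu_{j-1}|\to\infty$. Hence a maximizer exists.

At a maximizer, put $s_j=\nu_j-\nu_{j-1}$, $b_j=\beta_j(x,s_j)$ and $u_j(x)=b_j-x$. The first-order conditions are
$$b_j\le b_{j+1},\qquad\text{and}\qquad \nu_j=0\ \text{ whenever }\ b_j<b_{j+1}. \tag{6}$$

*Step 2: comparing costs.* Fix an action $a$, and let $\bar A$ be the point of $[A^-,A^+]$ nearest to $a$. Note that $X_1>b_j$ exactly when $j\le A^-$, and $X_1<b_j$ exactly when $j>A^+$. Telescoping gives
$$\begin{aligned}C(a,Y_1)-C(\bar A,Y_1)=\nu_a-\nu_{\bar A}&+\sum_{j>a}(\psi^j(Y_1)+s_j)\,\mathbb I(X_1>b_j)\\&-\sum_{j\le a}(\psi^j(Y_1)+s_j)\,\mathbb I(X_1<b_j).\end{aligned}$$
By (6), $\nu_{A^-}=\nu_{A^+}=0$. Since $\bar A\in\{a,A^-,A^+\}$, it follows that $\nu_a\ge\nu_{\bar A}$. Part 3 of Lemma 2 now shows that the right side has nonnegative expectation under $\mathbb E_{x,i}$ for every $i$. Together with (4), this proves (5).

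*Step 3: dependence on $x$.* Mark by primes the quantities that belong to another reading $x'$, and let $h=(x'-x)^+$. We claim that $b_j'\le b_j+h$ for all $j$.

If not, let $j_1,\dots,j_2$ be a maximal run of consecutive indices with $b'_j>b_j+h$. Part 2 of Lemma 2 gives $s'_j<s_j$ on this run. If $j_1>1$, then $b'_{j_1-1}\le b_{j_1}+h<b'_{j_1}$. If $j_2<m$, then $b_{j_2+1}\ge b'_{j_2}-h>b_{j_2}$. By (6), $\nu'_{j_1-1}=\nu_{j_2}=0$ in all cases. Summing $s_j'<s_j$ over the run gives $\nu'_{j_2}<-\nu_{j_1-1}$, which is impossible.

Thus $b_j$ is nondecreasing and 1-Lipschitz in $x$, so $u_j$ is nonincreasing and 1-Lipschitz.

*Step 4: general costs.* Choose nested finite grids containing $0$ whose union is dense in $[0,\infty)$ and contains the countably many discontinuities of the functions $\psi^j(\cdot,i)$. Interpolate $\psi^j(\cdot,i)$ linearly on the $n$th grid, extend it by a constant, and add $i/n$. The resulting functions $\psi^{j,n}$ are regular and converge boundedly to $\psi^j$ at every point.

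Apply Steps 1–3 to $C^n(a,\cdot)=C(0,\cdot)-\sum_{j\le a}\psi^{j,n}$. Along a subsequence, the thresholds converge locally uniformly to functions $u_j$ with the stated properties. For each fixed $x$ and $U$, the interval $[A^-,A^+]$ of the $n$th rule is eventually contained in that of the limiting rule. By (4) and Fatou's lemma, (5) holds in the limit. □

The right side of (5) is the best cost attainable by someone who knows the exact state at the start of the period and must commit at that time.

### 3.3 Sequences of Decisions

Let $a_0$ be given, and let actions $a_1,\dots,a_H\in\{0,\dots,m\}$ incur the cost
$$\mathbb E\sum_{n=1}^H\big[\kappa_n(a_{n-1},a_n)+g_n(a_n,Y_n)\big]. \tag{7}$$
The actions do not affect $Y$. Each $g_n$ is bounded with decreasing differences. Each $\kappa_n$ is submodular with values in $(-\infty,\infty]$, and every $a$ has a successor $a'$ with $\kappa_n(a,a')<\infty$.

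**Theorem 2.** *Under Assumption 1, there is a policy that chooses $a_n$ from $(a_{n-1},X_{n-1},X_n)$ alone and whose cost (7) is no larger than that of any policy in which each $a_n$ is $\mathcal F_{n-1}$-measurable. The policy does not depend on the law of $Y_0$.*

*Proof.* Let $V_{H+1}=0$, and define
$$W_n=g_n+V_{n+1},\qquad V_n(a,y)=\min_{a'}\{\kappa_n(a,a')+PW_n(a',y)\}.$$
By dynamic programming, the least cost with $\mathcal F_{n-1}$-measurable actions is $\mathbb EV_1(a_0,Y_0)$.

These functions have decreasing differences, by the argument of Topkis [15]. Suppose that $W_n$ does, so that $PW_n$ does too. Let $a<b$ and $y\le y'$. Let $a'$ be optimal at $(a,y')$ and $b'$ be optimal at $(b,y)$. Using $a'\wedge b'$ at $(a,y)$ and $a'\vee b'$ at $(b,y')$ gives
$$V_n(a,y)+V_n(b,y')\le V_n(a,y')+V_n(b,y).$$

For each $n$ and $a$, apply Theorem 1 to $\kappa_n(a,a')+W_n(a',y)$ on the feasible actions $a'$. The resulting policy satisfies
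$$\mathbb E\big[\kappa_n(a_{n-1},a_n)+g_n(a_n,Y_n)+V_{n+1}(a_n,Y_n)\mid\mathcal F_{n-1}\big]\le V_n(a_{n-1},Y_{n-1}).$$
Take expectations and sum over $n$. □

For example, let $X$ be cumulative demand and $a_n$ cumulative orders, with linear purchase costs and convex holding and backlog costs. Theorem 2 then says that hiding the demand regime costs no more than placing every order one period earlier.

For replacement we need a stationary version that uses no readings beyond failure. An *alarm* sounds at inspection $n\ge1$ if the component has failed, or if a fixed two-action increment rule applied to $(X_{n-1},X_n)$ chooses action 1. Apart from failures and ties, it sounds when
$$X_n-X_{n-1}>u(X_{n-1}).$$

**Corollary 1.** *If $\psi$ is bounded, nondecreasing, and nonnegative on failed states, then there is an alarm such that, for all $n\ge1$,*
$$\mathbb E\big[\psi(Y_n)\,\mathbb I(\text{no alarm at }n)\mid\mathcal F_{n-1}\big]\le\min\{0,P\psi(Y_{n-1})\}.$$

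*Proof.* Apply Theorem 1 with $C(0,\cdot)=\psi$ and $C(1,\cdot)=0$. Adding alarms in failed states cannot increase the left side. □

**Proposition 1.** *Let $g$ be bounded, nondecreasing, and nonnegative on failed states. There is an alarm whose first sounding time $\sigma$ satisfies*
$$\mathbb E\sum_{n=0}^{\sigma-1}g(Y_n)\le\mathbb E\sum_{n=0}^{\tau}g(Y_n)\qquad\text{for every sensor policy }\tau .$$

*Proof.* Iterate the map $V\mapsto\min\{0,P(g+V)\}$ from $V=0$. The iterates are bounded, nondecreasing in the state, and zero on failed states. They stop changing after $\lceil\xi/(r_1\delta)\rceil$ steps. Let $V$ be the resulting fixed point.

Corollary 1, applied to $\psi=g+V$, gives
$$\mathbb E[(g+V)(Y_n)\,\mathbb I(\sigma>n)]\le\mathbb E[V(Y_{n-1})\,\mathbb I(\sigma>n-1)].$$
Summing over $n\ge1$ yields $\mathbb E\sum_{n=1}^{\sigma-1}g(Y_n)\le\mathbb EV(Y_0)$.

On the other hand, $\{\tau\ge n\}\in\mathcal F_{n-1}$, $P(g+V)\ge V$, and $V\le0$. Hence
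$$\mathbb E[(g+V)(Y_n)\,\mathbb I(\tau\ge n)]\ge\mathbb E[V(Y_{n-1})\,\mathbb I(\tau\ge n-1)].$$
Summing yields $\mathbb E\sum_{n=1}^{\tau}g(Y_n)\ge\mathbb EV(Y_0)$. Add $\mathbb Eg(Y_0)$ to both bounds. □

The function $V$ comes from a fully observed dynamic program on $[0,\xi]\times\mathcal S$. For each $x$, the threshold $u(x)$ is then a single number that satisfies the $\ell$ inequalities (5). The belief simplex plays no part.

## 4 Replacement with Fixed Costs

As in Section 3 of [7], a preventive replacement costs $c_1>0$, and a failed component is replaced at once for $c_1+c_2$, where $c_2>0$. If a preventive replacement takes place $L$ time units after it is ordered, the average cost of $\tau$ is
$$\frac{c_1+c_2\,\mathbb P(T\le\tau\delta+L)}{\mathbb E[T\wedge(\tau\delta+L)]}.$$
Let $\gamma^s(L,c_2)$ be the infimum of this cost over sensor policies. Let $\gamma^w$ be its infimum over wear-only policies when $L=0$.

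### 4.1 Equal Inspection Frequencies

**Theorem 3.** *Under Assumption 1,*
$$\gamma^s(0,c_2)\ \le\ \gamma^w\ \le\ \gamma^s(\delta,2c_2).$$
*The upper bound is met by replacing at the first sounding of a suitable alarm.*

*Proof.* Every wear-only policy is a sensor policy, which gives the lower bound. Let $\lambda=\gamma^s(\delta,2c_2)$ and
$$g(y)=c_2\,\mathbb P_y(X_1\ge\xi)-\lambda\,\mathbb E_y(T\wedge\delta).$$
This function is nondecreasing by Lemma 1, and it equals $c_2$ on failed states. The time $\sigma\le N$ of Proposition 1 satisfies
$$\mathbb E\sum_{n<\sigma}g(Y_n)=c_2\,\mathbb P(T\le\sigma\delta)-\lambda\,\mathbb E(T\wedge\sigma\delta).$$
For a sensor policy $\tau$,
$$\mathbb E\sum_{n\le\tau}g(Y_n)=c_2\,\mathbb P(T\le\tau\delta+\delta)+c_2\,\mathbb P(\tau=N)-\lambda\,\mathbb E[T\wedge(\tau\delta+\delta)].$$
The second probability is at most the first. Proposition 1 and (1) therefore give
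$$c_1+c_2\,\mathbb P(T\le\sigma\delta)\le\lambda\,\mathbb E(T\wedge\sigma\delta).\qquad\square$$

The penalty is doubled because a one-time failure charge is not a monotone running cost. We do not know whether this factor of two can be reduced.

### 4.2 More Frequent Inspection

Now let $L=0$, and fix an integer $k\ge2$. The sensor policy inspects only at times $j\delta,(j+k)\delta,(j+2k)\delta,\dots$. The offset $j$ is drawn uniformly from $\{0,\dots,k-1\}$ for each component. Let $\bar\gamma^s_k$ be the optimal average cost of such policies.

Let $\mu=\mathbb ET$. No policy costs less than $c_1/\mu$, so we call
$$\varepsilon(J)=1-\frac{c_1}{J\mu}$$
the *avoidable share* of an average cost $J$. Suppose a policy has failure probability $p$ and discards an expected remaining life $w$. Then $J(\mu-w)=c_1+c_2p$, and so
$$\varepsilon(J)=\frac{c_2p/J+w}{\mu}. \tag{8}$$

**Theorem 4.** *Under Assumption 1, for every integer $k\ge2$,*
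$$\varepsilon(\gamma^w)\ \le\ \frac{k}{k-1}\,\varepsilon(\bar\gamma^s_k).$$
*For a suitable alarm and some $v\in\{1,\dots,k-1\}$, the bound is met by replacing as soon as the alarm has sounded at inspections in $v$ different residue classes modulo $k$.*

*Proof.* Fix $\lambda>0$. Let $R_j$ be the infimum of $c_2p+\lambda w$ over sensor policies with offset $j$.

Let $V(y)$ be the least value of $\mathbb E_y[c_2\mathbb I(T\le S)-\lambda(T\wedge S)]$ over stopping times $S$ with values in $\{0,k\delta,2k\delta,\dots\}$. Then $V=c_2$ on failed states, and elsewhere
$$V(y)=\min\{0,\,-\lambda\,\mathbb E_y(T\wedge k\delta)+P_{k\delta}V(y)\}.$$
Value iteration from $c_2\mathbb I(x\ge\xi)$ shows that $V$ is nondecreasing. Moreover,
$$R_j=\lambda\mu+\mathbb E[V(Y_j)-\lambda(T\wedge j\delta)].$$

Define
$$e(y)=\lambda\,\mathbb E_y(T\wedge\delta),\qquad \psi(y)=-\lambda\,\mathbb E_y[T\wedge(k-1)\delta]+P_{(k-1)\delta}V(y).$$
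The function $\psi$ is nondecreasing and equals $c_2$ on failed states. Since $e\ge0$, on states that are not failed we have
$$-e+\min\{0,P\psi\}\le\min\{0,-e+P\psi\}=V. \tag{9}$$

Take the alarm of Corollary 1 for $\psi$. Let $\sigma_j$ be its first sounding among inspections $j+1,\,j+1+k,\dots$. We claim that for $n\in\{j,j+k,\dots\}$, on the event $\{\sigma_j>n\}$,
$$\mathbb E\big[c_2\mathbb I(T\le(\sigma_j-1)\delta)-\lambda(T\wedge\sigma_j\delta-T\wedge n\delta)\mid\mathcal F_n\big]\le V(Y_n). \tag{10}$$
If $Y_n$ is failed, then $\sigma_j=n+1$ and both sides equal $c_2$. This covers all large $n$, so we can use backward induction.

Suppose $Y_n$ is not failed. The next period contributes $-e(Y_n)$ to the left side. If the alarm sounds at $n+1$, nothing more is added. Otherwise $\sigma_j>n+k$, and by induction the remaining contribution has conditional mean at most $\psi(Y_{n+1})$ given $\mathcal F_{n+1}$. Corollary 1 and (9) now give (10).

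Taking $n=j$ in (10) yields
$$\mathbb E\big[c_2\mathbb I(T\le(\sigma_j-1)\delta)+\lambda(T-\sigma_j\delta)^+\big]\le R_j. \tag{11}$$
This bound omits failures in the last period before $\sigma_j$. To account for them, we combine the offsets.

The times $\sigma_j$ lie in different residue classes, so they can be ordered as $\sigma_{(1)}<\dots<\sigma_{(k)}$. Since $\sigma_{(v)}\le\sigma_{(v+1)}-1$, and all terms in (11) are nonnegative,
$$\sum_{v=1}^{k-1}\mathbb E\big[c_2\mathbb I(T\le\sigma_{(v)}\delta)+\lambda(T-\sigma_{(v)}\delta)^+\big]\le\sum_{j=0}^{k-1}R_j .$$
Hence, for some $v\le k-1$, the wear-only policy $\sigma_{(v)}\wedge N$ satisfies
$$c_2p+\lambda w\le\frac1{k-1}\sum_{j=0}^{k-1}R_j. \tag{12}$$

Finally, choose $\lambda=\bar\gamma_k^s$. By (1), $k^{-1}\sum_jR_j=\lambda\mu-c_1=\lambda\mu\,\varepsilon(\lambda)$. Let $J$ be the average cost of the policy in (12). If $J\le\lambda$, the result is immediate. If $J>\lambda$, then (8) and (12) give
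$$\varepsilon(J)\le\frac{c_2p+\lambda w}{\lambda\mu}\le\frac k{k-1}\,\varepsilon(\lambda).\qquad\square$$

For long-lived components, the random offset is not needed. Let $\gamma^s_k$ be the optimal sensor cost with offset zero.

**Corollary 2.** *Fix $\delta$, $k$, the rates, the initial law, and an irreducible generator satisfying Assumption 1. As $\xi\to\infty$, uniformly in $c_1$ and $c_2$,*
$$\varepsilon(\gamma^w)\le\Big(\frac k{k-1}+o(1)\Big)\varepsilon(\gamma^s_k).$$

*Proof.* Repeat the last step above with $\lambda=\gamma^s_k$, so that $R_0=\lambda\mu\,\varepsilon(\lambda)$. It suffices to show that $R_j/R_0\to1$ uniformly in $\lambda$ and $c_2$.

Consider the first sensor inspection at which $X>\xi-2r_\ell k\delta$. For large $\xi$, the component is still working then, so nothing is gained by replacing it earlier. Let $\Pi_{j,\xi}$ be the law of $(\xi-X,Z)$ at that inspection. Then $R_j=\int\mathcal R\,d\Pi_{j,\xi}$, where $\mathcal R$ is the least value of $c_2p+\lambda w$ from that state. The function $\mathcal R$ does not depend on $j$ or $\xi$, and
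$$(c_2\wedge\lambda)\,\zeta\ \le\ \mathcal R\ \le\ c_2\wedge(2\lambda r_\ell k\delta/r_1).$$
Here $\zeta>0$ is the conditional mean of $1\wedge(T-S)$, where $S$ is the last sensor inspection strictly before $T$. The upper bound comes from running to failure or replacing at once.

For a level $z$, record the overshoot and the environment at the first sensor inspection with $X>z$. As a process in $z$, this pair regenerates at the levels of inspections that find state 1. Its cycle length has finite mean and, by Lemma 1, an absolutely continuous component. Such a regenerative process converges in total variation to a limit that does not depend on its initial delay [2, Section VI.1].

Thus all the laws $\Pi_{j,\xi}$ converge in total variation to one law $\Pi$. Since $\int\zeta\,d\Pi>0$, the bounds on $\mathcal R$ give $R_j=(1+o(1))\int\mathcal R\,d\Pi$, uniformly in $\lambda$ and $c_2$. □

## 5 Replacement with Lead Times and Downtime Costs

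Suppose now that every replacement costs $c_1>0$ and takes place $L\ge0$ time units after it is ordered, as when a crane must be brought to the site. Until the replacement, cost accrues at a nonnegative, nondecreasing rate $f(Y(t))$. On failed states, $f(x,i)=d_i$ is the rate of lost revenue. The average cost of $\tau$ is
$$\frac{c_1+\mathbb E\int_0^{\tau\delta+L}f(Y(t))\,dt}{\mathbb E(\tau\delta+L)} .$$
Let $\Gamma^s(L)$ and $\Gamma^w(L)$ be its infima over sensor and wear-only policies.

This model charges for the wait between failure and replacement. It differs from the model in Section 4 of [7], which charges for the duration of the replacement work and is not covered here.

We require that a failed component be worth replacing even in the mildest environment:
$$\frac1\delta\int_L^{L+\delta}\mathbb E\big[d_{Z(t)}\mid Z(0)=1\big]\,dt\ \ge\ \Gamma^s(L+\delta). \tag{13}$$
This holds, for instance, when $d_1\ge\Gamma^s(L+\delta)$.

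**Theorem 5.** *Under Assumption 1 and condition (13),*
$$\Gamma^s(L)\ \le\ \Gamma^w(L)\ \le\ \Gamma^s(L+\delta)\ \le\ \Big(1+\frac{d_\ell\delta}{c_1}\Big)\Gamma^s(L).$$
*The middle bound is met by ordering at the first sounding of a suitable alarm.*

*Proof.* The first inequality is immediate. For the second, let $\lambda=\Gamma^s(L+\delta)$ and
$$g(y)=\mathbb E_y\int_L^{L+\delta}\big(f(Y(t))-\lambda\big)\,dt .$$
This function is nondecreasing by Lemma 1 and nonnegative on failed states by (13). For every bounded stopping time $\tau$, the Markov property gives
$$c_1+\mathbb E\int_0^{\tau\delta+L}(f-\lambda)\,dt=c_1+\mathbb E\int_0^L(f-\lambda)\,dt+\mathbb E\sum_{n<\tau}g(Y_n). \tag{14}$$
Ordering at $\tau$ with lead time $L+\delta$ is the same as ordering at $\tau+1$ with lead time $L$. By (1), the infimum of (14) evaluated at $\tau+1$, over sensor policies $\tau$, is zero. By Proposition 1, (14) is at most zero at $\sigma$. Hence $\sigma$ has average cost at most $\lambda$.

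For the third inequality, lengthening the lead time by $\delta$ lengthens the cycle and adds at most $d_\ell\delta$ to a cycle cost that is at least $c_1$. □

Under these conditions, the relative value of a perfect sensor is at most one period of lost revenue divided by the price of a replacement. The bound does not grow with the lead time or the number of environment states.

## 6 Examples

The following environments show that the delay, the factor $k/(k-1)$, and Assumption 1 are all needed.

**Example 1.** Fix $D>0$, an integer $M\ge1$ and a small $\eta>0$. Put $\alpha=\eta^2$ and $\xi=\eta^{-5/2}$. There are two background states $1,2$, warning states $3,\dots,M+2$, and a storm state $\ell=M+3$. The nonzero transition rates are
$$q_{12}=q_{21}=M,\qquad q_{13}=q_{23}=\alpha,\qquad q_{i,i+1}=M/D\ \ (3\le i<\ell),\qquad q_{i1}=\eta\ \ (i\ge3).$$
Let $r_1=1$, $r_2=2$ and $r_\ell=\xi/\eta$. Choose increasing warning rates in $(2,2+1/M)$.

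This chain is irreducible. It satisfies Assumption 1 because $q_{13}=q_{23}$ and $q_{i1}$ is nonincreasing for $i\ge2$. A sensor sees each warning at the first inspection during it. The increment, with high probability, conceals the warning until it fills a whole period.

**Example 2.** Use the same chain, but choose distinct warning rates in $(1,2)$ and relabel the states in order of rate. The background fluctuations now conceal the entire warning.

**Theorem 6.** *Fix $\delta>0$. The following statements hold already for irreducible environments started in their stationary laws.*

1. *If $L\ge0$ and $0\le L'<L+\delta$, then $\Gamma^w(L)/\Gamma^s(L')$ is unbounded over instances satisfying Assumption 1 and (13). If $0\le L'<\delta$, then $\gamma^w/\gamma^s(L',2c_2)$ is unbounded under Assumption 1.*
2. *Under Assumption 1, the supremum of $\varepsilon(\gamma^w)/\varepsilon(\bar\gamma^s_k)$ is $k/(k-1)$. If the sensor policy instead inspects every $\Delta<2\delta$ time units, then both the ratio of average costs and the ratio of avoidable shares are unbounded.*
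3. *Without Assumption 1, the ratios in part 1 are unbounded for every $L'$, and $\gamma^w/\bar\gamma_k^s$ is unbounded for every $k$.*

*Proof.* See the Appendix. □

Thus, among evenly spaced schedules, twice the inspection frequency is the least that bounds the avoidable share by a constant multiple of its value with a sensor. All of these results assume exact degradation readings. The effect of measurement noise remains open.

## Appendix: Proof of Theorem 6

We let $\eta\to0$ first and then $M\to\infty$. Terms written $o(1)$ vanish as $\eta\to0$ for fixed $M$, uniformly over policies.

In the model of Section 5, take $f=d\,\mathbb I(x\ge\xi)$. In both models, a cycle then costs $c_1+\phi(z)$, where $z$ is the scheduled replacement time minus $T$. Here $\phi(z)=c_2\mathbb I(z\ge0)$ for fixed costs and $\phi(z)=dz^+$ for downtime costs.

*An idealized environment.* Run the two-state background chain until an independent exponential time $\Theta$ with rate $\alpha$. Pass through the warning states in an independent Erlang time $W$, with mean $D$ and variance $D^2/M$. Then remain in the storm.

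The true stationary law puts mass $\alpha/(\alpha+\eta)\le\eta$ outside the background. A return to state 1 between the onset of the warning and failure has probability $O(\eta)$. Hence the two environments can be coupled to agree until failure with probability $1-O(\eta)$. Cycle costs are bounded, and $\alpha$ times the cycle length is $O(\eta^{-1/2})$. Passing to the idealized environment changes the expectations of both by $o(1)$, and we work with it from now on.

We have
$$\Theta\wedge(\xi/2)\le T\le\Theta+W+\eta,$$
and $T\ge\Theta+W$ with probability $1-o(1)$. In particular, $\alpha\mu\to1$.

Let $n_0=\lceil\Theta/\delta\rceil$ and $G=n_0\delta-\Theta$. These variables are independent, and $\mathbb P(n_0=n)\le\alpha\delta$. The density of $G$ converges uniformly to $1/\delta$ on $(0,\delta)$, so it is at most $2/\delta$ for small $\eta$.

In Example 1, take $K=1$ and $D\ge\delta$. In Example 2, take any integer $K\ge1$ and $D>K\delta$. Let $E$ be the event that each of the $K$ periods ending at inspections $n_0,\dots,n_0+K-1$ precedes the storm, contains a jump, and has an increment in $(\delta,2\delta)$.

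**Lemma 3.** *There are constants $\theta_M\to0$ such that, for small $\eta$, the conditional probability of $E^c$ given $n_0$ and the history up to inspection $n_0-1$ is at most $\theta_M$. Moreover, uniformly over wear-only policies,*
$$\mathbb P(n_0\le\tau<n_0+K,\ E)=o(1).$$

*Proof.* As $M\to\infty$, $W\to D$ and the longest warning stage tends to zero in probability. The first of the $K$ periods contains the jump at $\Theta$. Hence the first two requirements of $E$ hold with probability tending to one. In Example 2, they imply the third almost surely.

In Example 1, the increment exceeds $\delta$ almost surely. Before the storm, it is at most $2\delta+\delta/M$ minus the time spent in state 1 during the period. That time converges in probability to $(\delta-G)/2$ from either background state. Since $G$ has a bounded density, the first assertion follows.

For the second, suppose the period containing $\Theta$ begins in background state $i$ and that $G$ is exactly uniform. Let $m_i$ be the law of the $K$ increments, restricted to $E$. Let $m_i^0$ be the law of $K$ increments of the background chain started at $i$. Neither measure depends on $\eta$.

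As in part 2 of Lemma 1, $m_i$ is absolutely continuous on $(\delta,2\delta)^K$. Paths with exactly one jump per period give $m_i^0$ a component with positive density on this cube. Thus $m_i\ll m_i^0$. By truncating the density $dm_i/dm_i^0$, for each $\epsilon>0$ we find a constant $c_\epsilon$ with
$$m_i(F)\le\epsilon+c_\epsilon m_i^0(F)$$
for all Borel sets $F$ and $i=1,2$.

Let $\tau^0$ be the stopping time obtained by applying the policy to readings from the background chain alone. Condition on the history up to inspection $n-1$ and on the randomization. The event $\{n\le\tau<n+K\}$ is then determined by the next $K$ increments, so
$$\mathbb P(n\le\tau<n+K,\ E\mid n_0=n)\le2\epsilon+2c_\epsilon\,\mathbb P(n\le\tau^0<n+K).$$
Averaging over $n_0$ gives the bound $2\epsilon+2c_\epsilon K\alpha\delta$. Let $\eta\to0$ and then $\epsilon\to0$. □

*Lower bound without a sensor.* Fix a wear-only policy with lead time $L$. The event $\{\tau\ge n_0\}$ equals $\{\tau^0\ge n_0\}$ and is independent of $(G,W)$. Call its probability $s$.

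On $\{\tau\ge n_0+K\}$, the cycle costs at least $c_1+\phi(G+K\delta+L-W-\eta)$. The last term is at most $\bar\phi=\phi((K+1)\delta+L)$. By Lemma 3, the expected cycle cost is therefore at least
$$c_1+s\big[\mathbb E\phi(G+K\delta+L-W-\eta)-\bar\phi\,\theta_M\big]-o(1).$$
Since $\tau\delta\le\Theta+W+\eta+\delta$, the expected cycle length multiplied by $\alpha$ is at most
$$\alpha\,\mathbb E(\tau^0\delta\wedge\Theta)+o(1)=\mathbb P(\Theta\le\tau^0\delta)+o(1)=s+o(1).$$
Let $\upsilon$ be uniform on $(0,1)$. Since $s\le1$, the optimal wear-only cost divided by $\alpha$ has iterated lower limit at least
$$c_1+\mathbb E\,\phi(\delta\upsilon+K\delta+L-D). \tag{15}$$

*Upper bound with a sensor.* Suppose the sensor policy inspects every $\Delta$ time units, with any offset in $[0,\Delta)$, and has lead time $L'$. Let it order at the first inspection after $\Theta\wedge T$. Its expected cycle length multiplied by $\alpha$ tends to one. The wait from $\Theta$ to the next inspection converges in law to $\Delta\upsilon$. Hence the optimal sensor cost divided by $\alpha$ has iterated upper limit at most
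$$c_1+\mathbb E\,\phi(\Delta\upsilon+L'-D). \tag{16}$$
In particular, sensor costs are $O(\alpha)$, so (13) holds for small $\eta$.

*Part 1.* Use Example 1 with $\Delta=\delta$ and $\delta+L'<D<2\delta+L$, where $L=0$ for fixed costs. Then (16) equals $c_1$, even if the penalty is doubled. The value (15) grows without bound with $d$ or $c_2$.

*Part 2.* Use Example 1 with fixed costs and $L=L'=0$. For $\Delta=k\delta$, take $D=\delta$. Then (15) equals $c_1+c_2$, and (16) equals $c_1+c_2(1-1/k)$. Since $\alpha\mu\to1$, the ratio of avoidable shares has lower limit at least
$$\frac k{k-1}\cdot\frac{c_1+c_2(1-1/k)}{c_1+c_2}.$$
Letting $c_2/c_1\to0$ matches the upper bound of Theorem 4.

For $\Delta<2\delta$, take $\delta\vee\Delta<D<2\delta$. Then (16) equals $c_1$, so the avoidable share with a sensor tends to zero. The value (15) equals $c_1+c_2(2-D/\delta)$, which exceeds $c_1$ and is unbounded in $c_2$.

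*Part 3.* Use Example 2 with $K\delta>\Delta+L'$ and $D=(K+\tfrac12)\delta$. Again (16) equals $c_1$, while (15) grows without bound with $d$ or $c_2$. □
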